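# Relaxed obstacle control: C-stationarity without a priori bounds and sharp parameter rules for inexact path-following

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation–regularization scheme of Hintermüller and Kopacka for optimal control of the obstacle problem without control constraints, in dimension at most three. The scheme has a relaxation parameter $\alpha$, a weight $\kappa$ on the slack variable and a Moreau–Yosida parameter $\gamma$. Suppose that $\kappa^2=O(\alpha+\gamma^{-2/3})$, and that the Moreau–Yosida shift vanishes or $\alpha\gamma^2\to\infty$. We prove that every sequence of stationary points is relatively compact and that all its accumulation points are almost C-stationary. No bound on the iterates is assumed. If $\kappa^2+\gamma^{-2/3}=O(\alpha)$, the sign condition of C-stationarity also holds in localized form. Both results allow residuals in the state and adjoint equations that tend to zero in $L^2$. For such inexact sequences, with the Laplacian in three dimensions and zero shift, each parameter rule is also necessary for its conclusion.

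*Key words.* Obstacle problem, optimal control, MPCC, relaxation, Moreau–Yosida regularization, C-stationarity.

## 1. Introduction

Optimal control of the obstacle problem is the model case of a mathematical program with complementarity constraints (MPCC) in function space. Without control constraints, its minimizers are strongly stationary [9]. Algorithms, however, compute stationary points of approximating problems, and one needs to know what their limits satisfy.

This is well understood when the variational inequality is replaced by a semilinear equation. Schiela and D. Wachsmuth [12] obtain C-stationarity in this way. Generalized derivatives and their approximation are studied in [2, 11], random obstacle problems in [1], and the various optimality systems are compared in [6].

Less is known when the slack variable $\xi$ is kept as an unknown and the complementarity condition $(y,\xi)=0$ is relaxed to $(y,\xi)\le\alpha$. This approach goes back to Bergounioux [3]; see Scholtes [13] for finite dimensions. The relaxation destroys the $L^2$-bound on $\xi$, and in [3, 10] such a bound is imposed as a constraint. A related scheme that penalizes $(y,\xi)$ is analyzed in [8].

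Hintermüller and Kopacka [7] add $\frac\kappa2\|\xi\|^2$ to the objective and penalize the constraint $y\ge0$ with a parameter $\gamma$. Their main result [7, Theorem 4.6] assumes
$$\kappa\le C\gamma^{-1/2},\qquad \gamma^{-1/2}\le C\alpha, \tag{1.1}$$
and that the controls and slack variables remain bounded in $L^2$. It yields an $\varepsilon$-almost C-stationary limit. Almost C-stationarity is reached under a further hypothesis on the multipliers [7, Lemma 4.9].

We strengthen this theorem in four respects.

- The boundedness assumption is removed. It can fail under (1.1), even for global solutions of the subproblems.
- Almost C-stationarity is obtained with no hypothesis on the multipliers. For zero shift, it suffices that $\kappa^2\le C(\alpha+\gamma^{-2/3})$.
- If $\kappa^2+\gamma^{-2/3}\le C\alpha$, which is still weaker than (1.1), the limit satisfies the localized sign condition of [12].
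- The subproblems may be solved up to residuals that tend to zero in $L^2$. In this inexact setting, with $n=3$, the Laplacian and zero shift, neither parameter rule can be weakened.

The counterexamples in the last item use nonzero residuals. We do not decide whether the rules are necessary for exact stationary points, or in dimensions one and two.

The main device is to estimate $\min(p,ry)$ in place of the adjoint state $p$, where $r$ is the multiplier of the relaxed constraint. The counterexamples use small balls at the critical scaling of Cioranescu and Murat [4].

Section 2 introduces the problems. Section 3 contains the convergence theorem, and Section 4 shows that its parameter rules are sharp. Section 5 gives three examples with exact stationary points.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$, $n\le3$, be open and bounded with smooth boundary, and let $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $V$. Further, $v^\pm=\max(0,\pm v)$, and $\chi_D$ is the characteristic function of a set $D$. As in [7], let
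$$a(v,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_jv\,\partial_iw+\sum_ib_i\,\partial_iv\,w+c\,vw\Big)dx$$
be coercive on $V$, with $a_{ij}\in C^{0,1}(\bar\Omega)$, $b_i,c\in L^\infty(\Omega)$ and $c\ge0$. Symmetry is not assumed. Put $\langle\mathcal Av,w\rangle=\langle\mathcal A^*w,v\rangle=a(v,w)$.

For $f,y_d\in L^2(\Omega)$ and $\nu>0$, the control problem is
$$
\begin{aligned}
&\min\ J(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{over }y\in V,\ u,\xi\in L^2(\Omega),\\
&\text{s.t. }\ \mathcal Ay=u+\xi+f,\quad y\ge0,\quad \xi\ge0,\quad (y,\xi)=0 .
\end{aligned}\tag{$\mathcal P$}
$$
Its constraints are equivalent to the variational inequality
$$y\ge0,\qquad a(y,v-y)\ge(u+f,v-y)\quad\text{for all }0\le v\in V. \tag{2.1}$$
Fix a shift $0\le\bar\lambda\in L^2(\Omega)$. For $\alpha,\kappa,\gamma>0$, the subproblem of [7] is
$$
\begin{aligned}
&\min\ J(y,u)+\tfrac\kappa2\|\xi\|^2+\tfrac1{2\gamma}\|(\bar\lambda-\gamma y)^+\|^2,\\
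&\text{s.t. }\ \mathcal Ay=u+\xi+f,\quad \xi\ge0,\quad (y,\xi)\le\alpha .
\end{aligned}\tag{2.2}
$$

We use the following standard facts [5, 14].

- Coercivity implies uniform ellipticity. The operator $\mathcal A^{-1}$ preserves nonnegativity and is bounded from $L^2(\Omega)$ to $H^2(\Omega)\cap V\subset C(\bar\Omega)$.
- For $u\in L^2(\Omega)$, problem (2.1) has a unique solution, which lies in $H^2(\Omega)$.
- The map $v\mapsto v^+$ is continuous and weakly sequentially continuous on $V$. For $v\in H^1(\Omega)$, one has $\nabla v=0$ a.e. on $\{v=0\}$.

At a feasible point of $(\mathcal P)$, the first and second derivatives of $y$ therefore vanish a.e. on $\{y=0\}$. Consequently,
$$(u+f+\xi)\,\xi=(\mathcal Ay)\,\xi=0\quad\text{a.e. in }\Omega. \tag{2.3}$$

## 3. Stationary points

### 3.1. Optimality systems

For a feasible point of $(\mathcal P)$, the set $\Omega^+=\{y>0\}$ is open. We regard $H_0^1(\Omega^+)$ as the closure of $C_c^\infty(\Omega^+)$ in $V$.

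**Definition 3.1.** Let $(y,u,\xi)$ be feasible for $(\mathcal P)$ with $u\in V$, and put
$$p=\nu u,\qquad \lambda=\mathcal A^*p+y-y_d .$$

(i) The point is *almost C-stationary* if
$$p\,\xi=0\ \text{ a.e.},\qquad \langle\lambda,\phi\rangle=0\ \text{ for all }\phi\in H_0^1(\Omega^+),\qquad \langle\lambda,p\rangle\le0 .$$

(ii) It is *localized C-stationary* if, in addition, $\langle\lambda,\varphi p\rangle\le0$ for all $0\le\varphi\in W^{1,\infty}(\Omega)$.

**Remark 3.2.** For $\delta>0$, the function $(y-\delta)^+$ has compact support in $\Omega^+$. Hence $y\in H_0^1(\Omega^+)$, and (i) implies $\langle\lambda,y\rangle=0$. Thus (i) is exactly [7, Definition 4.3(i)], and it implies $\varepsilon$-almost C-stationarity. The sign condition in (ii) is that of [12]. It corresponds to the componentwise inequalities $\lambda_ip_i\le0$ of finite dimensions, whereas (i) controls only their sum.

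Problem (2.2) has a global solution, and every global solution satisfies a first order system [7, Theorem 3.1 and Corollary 4.5]. After the multiplier of $\xi\ge0$ is eliminated, that system reads as follows, with $p\in V$ and $r\in\mathbb R$:
$$\mathcal Ay=u+\xi+f, \tag{3.1a}$$
$$\mathcal A^*p=y_d-y+(\bar\lambda-\gamma y)^+-r\xi, \tag{3.1b}$$
$$p=\nu u,\qquad \kappa\xi=(p-ry)^+, \tag{3.1c}$$
$$r\ge0,\qquad (y,\xi)\le\alpha,\qquad r\big((y,\xi)-\alpha\big)=0. \tag{3.1d}$$
From now on, $\alpha_k\to0$, $\kappa_k\to0$ and $\gamma_k\to\infty$ are positive sequences.

**Definition 3.3.** A sequence $(y_k,u_k,\xi_k,p_k,r_k)$ is *approximately stationary* if its $k$-th term solves (3.1) with parameters $(\alpha_k,\kappa_k,\gamma_k)$ and with data $(f_k,d_k)$ in place of $(f,y_d)$, where $f_k\to f$ and $d_k\to y_d$ in $L^2(\Omega)$.

Exact stationary points correspond to $f_k=f$ and $d_k=y_d$.

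### 3.2. Almost and localized C-stationarity

We consider two parameter rules, with $C$ independent of $k$:
$$\kappa_k^2\le C\big(\alpha_k+\gamma_k^{-2/3}\big),\quad\text{and either }\bar\lambda=0\text{ or }\alpha_k\gamma_k^2\to\infty; \tag{W}$$
$$\kappa_k^2+\gamma_k^{-2/3}\le C\alpha_k. \tag{S}$$
Clearly (1.1) implies (S), and (S) implies (W).

**Theorem 3.4.** *Assume* (W), *and let $(y_k,u_k,\xi_k,p_k,r_k)$ be approximately stationary.*

(i) *The sequence $(y_k,u_k,\xi_k)$ is relatively compact in $V\times L^2(\Omega)\times H^{-1}(\Omega)$. Every accumulation point $(\tilde y,\tilde u,\tilde\xi)$ is almost C-stationary for $(\mathcal P)$.*

(ii) *The accumulation point is localized C-stationary if* (S) *holds, or if $\tilde\xi$ is not identically zero.*

(iii) *If $\kappa_k^3\gamma_k$ is bounded, then $p_k$ is bounded in $V$. Along a subsequence converging as in* (i), *one then has*
$$p_k\rightharpoonup\tilde p\ \text{ in }V,\qquad (\bar\lambda-\gamma_ky_k)^+-r_k\xi_k\rightharpoonup\tilde\lambda\ \text{ in }H^{-1}(\Omega),$$
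*where $\tilde p,\tilde\lambda$ are the multipliers of Definition 3.1.*

**Remark 3.5.** All three parts apply under (1.1), so the theorem contains [7, Theorem 4.6]. For $\bar\lambda=0$, $\alpha=\gamma^{-s}$ and $\kappa=\gamma^{-t}$ with $s,t>0$, the results compare as follows.

| Rule | Exponents | Assumption on iterates | Limit |
|---|---|---|---|
| (1.1), in [7] | $s\le\frac12\le t$ | $u_k,\xi_k$ bounded in $L^2$ | $\varepsilon$-almost C-stationary |
| (W) | $t\ge\min(\frac s2,\frac13)$ | none | almost C-stationary |
| (S) | $s\le\frac23,\ t\ge\frac s2$ | none | localized C-stationary |

The proof rests on five lemmas. In the rest of this section an approximately stationary sequence is fixed, and we drop the index $k$ except on the data. Limits carry a tilde, and constants do not depend on $k$. Put
$$g=u+f_k,\qquad h=d_k-y,\qquad \lambda=(\bar\lambda-\gamma y)^+,\qquad \ell=\tfrac14\|\bar\lambda\|^2,$$
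and
$$q=\min(p,ry)=p-\kappa\xi .$$
Note that $q,\xi\in V$. The definition of $\lambda$ gives the pointwise inequalities
$$\gamma y^-\le\lambda\le\bar\lambda+\gamma y^-,\qquad \lambda y^+\le\frac{\bar\lambda^2}{4\gamma},\qquad \lambda y\le\frac{\bar\lambda^2}{4\gamma}-\gamma(y^-)^2. \tag{3.2}$$
We have $q\le ry$, with equality on $\{\xi>0\}$. Hence
$$(\xi,q)=r\alpha,\qquad (\xi,p)=r\alpha+\kappa\|\xi\|^2,\qquad (\lambda,q)\le\frac{r\ell}\gamma-r\gamma\|y^-\|^2. \tag{3.3}$$
Moreover, $\nabla q=r\nabla y$ a.e. on $\{\xi>0\}$, while $\xi$ and $\nabla\xi$ vanish a.e. elsewhere. For $\varphi\in C^\infty(\bar\Omega)$ this gives
$$a(q,\varphi\xi)=r\,a(y,\varphi\xi)=r\,(g+\xi,\varphi\xi). \tag{3.4}$$
Finally, testing (3.1a) with $y^-$ yields
$$a(y^-,y^-)+(\xi,y^-)=-(g,y^-). \tag{3.5}$$

**Lemma 3.6.** *Without any parameter rule,*
$$\|y\|_V+\|u\|+\kappa\|\xi\|^2+\gamma\|y^-\|^2\le C .$$
*If $u\rightharpoonup\tilde u$ in $L^2(\Omega)$ along a subsequence, then along it $y\to\tilde y$ in $V$ and $\xi\to\tilde\xi$ in $H^{-1}(\Omega)$, and $(\tilde y,\tilde u,\tilde\xi)$ is feasible for $(\mathcal P)$.*

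*Proof.* Test (3.1a) with $p$ and (3.1b) with $y$. Both left sides equal $a(y,p)$, so (3.2) and (3.3) give
$$\|y\|^2+\nu\|u\|^2+\kappa\|\xi\|^2+2r\alpha+\gamma\|y^-\|^2\le(d_k,y)-\nu(f_k,u)+\ell/\gamma .$$
Young's inequality and $a(y,y)\le(g,y)+\alpha$ prove the bounds.

Let $\tilde y$ be a weak accumulation point of $y$ in $V$. Then $\tilde y\ge0$, since $\|y^-\|\to0$. For $0\le v\in V$ we have
$$a(y,v-y)\ge(g,v-y)-\alpha .$$
The choice $v=\tilde y$ gives, along the corresponding subsequence,
$$a(y-\tilde y,y-\tilde y)\le(g,y-\tilde y)+\alpha-a(\tilde y,y-\tilde y)\to0 .$$
Passing to the limit for general $v$ shows that $\tilde y$ solves (2.1) with control $\tilde u$. Uniqueness and regularity for (2.1), together with (3.1a), finish the proof. □

**Lemma 3.7.** *Without any parameter rule,*
$$\|q\|_V^2+r^2\alpha+r\gamma\|y^-\|^2\le C\,(1+r\kappa+r/\gamma).$$
*Along any subsequence satisfying* (S), *one has $r\le C\alpha^{-1/2}$.*

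*Proof.* Test (3.1b) with $q$ and write $p=q+\kappa\xi$. By (3.3), and (3.4) with $\varphi=1$,
$$a(q,q)+r\kappa(g+\xi,\xi)+r^2\alpha+r\gamma\|y^-\|^2\le(h,q)+r\ell/\gamma .$$
Since $(g+\xi,\xi)\ge-\frac14\|g\|^2$, the estimate follows from Lemma 3.6. Under (S), it implies $r^2\alpha\le C(1+r\sqrt\alpha)$. □

**Lemma 3.8.** *Assume* (W) *and $\kappa^3\gamma\le C$, and put $L=\gamma\|y^-\|$. Then*
$$a(p,p)+rL^2/\gamma\le(h,p)+C\kappa L+o(1). \tag{3.6}$$
*Moreover, $\|p\|_V\le C$ and $rL^2\le C\gamma$.*

*Proof.* Testing (3.1b) with $p=q+\kappa\xi$ and using (3.3), we get
$$a(p,p)+r^2\alpha+rL^2/\gamma\le(h,p)+r\ell/\gamma+\kappa(\lambda,\xi).$$
By (W),
$$r\ell/\gamma\le r^2\alpha+\ell^2/(4\alpha\gamma^2)=r^2\alpha+o(1).$$
By (3.2), (3.5) and Lemma 3.6,
$$\kappa(\lambda,\xi)\le\kappa\|\bar\lambda\|\|\xi\|+\kappa\gamma(\xi,y^-)\le C\sqrt\kappa+C\kappa L .$$
This proves (3.6). In particular,
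$$\|p\|_V^2+rL^2/\gamma\le C(1+\kappa L). \tag{3.7}$$

Equation (3.5) also gives $\|\gamma y^-\|_V^2\le C\gamma L$ and $(\xi,\gamma y^-)\le CL$. Testing (3.1b) with $\gamma y^-$ therefore yields
$$L^2\le(\lambda,\gamma y^-)\le C(\gamma L)^{1/2}\|p\|_V+C(1+r)L .$$
Multiply by $L$ and apply Young's inequality. With (3.7) and the bound $L^2\le C\gamma$ from Lemma 3.6, we obtain
$$L^3\le C\gamma\|p\|_V^2+C(1+r)L^2\le C\gamma(1+\kappa L)\le C\gamma\big(1+\gamma^{-1/3}L\big).$$
Thus $L\le C\gamma^{1/3}$ and $\kappa L\le C$. The remaining claims follow from (3.7). □

In the next two lemmas we work on a subsequence along which $u\to\tilde u$ strongly in $L^2(\Omega)$. We write $\tilde g=\tilde u+f$, $\tilde h=y_d-\tilde y$ and $\tilde p=\nu\tilde u$.

**Lemma 3.9.** *If $\tilde u\in V$ and $r(\xi,y^+)\to0$, then $\tilde\lambda=\mathcal A^*\tilde p-\tilde h$ vanishes on $H_0^1(\{\tilde y>0\})$.*

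*Proof.* Let $\phi\in C_c^\infty(\{\tilde y>0\})$, and choose $\delta>0$ with $\tilde y\ge3\delta$ on $\operatorname{supp}\phi$. The measure of $D=\{\tilde y-y>\delta\}$ tends to zero. Hence
$$z=\mathcal A^{-1}\big(|\tilde g-g|+\tilde\xi\chi_D\big)\ge0$$
tends to zero uniformly. The function $e=(\tilde y-y-z-\delta)^+\in V$ vanishes outside $D$. Since $c\ge0$,
$$a(e,e)\le a(\tilde y-y-z,e)=\big(\tilde g-g-|\tilde g-g|-\xi,\,e\big)\le0 .$$
So $e=0$, and $y\ge\delta$ on $\operatorname{supp}\phi$ for large $k$. By (3.2),
$$\int_{\operatorname{supp}\phi}(\lambda+r\xi)\,dx\le\delta^{-1}\big(\ell/\gamma+r(\xi,y^+)\big)\to0 .$$
Because $\mathcal A\phi\in L^2(\Omega)$, we conclude that
$$\langle\tilde\lambda,\phi\rangle=\lim\big[(\mathcal A\phi,p)-(h,\phi)\big]=\lim(\lambda-r\xi,\phi)=0 .$$
Density completes the proof. □

**Lemma 3.10.** *Let $\varphi\in C^\infty(\bar\Omega)$ be strictly positive on $\bar\Omega$. If $\omega=\omega_k\in L^2(\Omega)$ converges to $\tilde\xi$ in the sense of distributions, then $\liminf(g+\omega,\varphi\omega)\ge0$.*

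*Proof.* It suffices to consider subsequences on which $(g+\omega,\varphi\omega)\le0$. On such a subsequence $\omega$ is bounded in $L^2(\Omega)$, so $\omega\rightharpoonup\tilde\xi$ in that space. By weak lower semicontinuity, the lower limit is at least $(\tilde g+\tilde\xi,\varphi\tilde\xi)$. This is zero by (2.3). □

*Proof of Theorem 3.4.* Start from an arbitrary subsequence. By Lemma 3.6 we may pass to a further subsequence such that $u\rightharpoonup\tilde u$, $y\to\tilde y$ and $\xi\to\tilde\xi$, with a feasible limit. We may also assume that $r(\kappa+\gamma^{-1/3})$ is bounded or tends to infinity.

**Case A: $r(\kappa+\gamma^{-1/3})$ is bounded.** We show that $u$ converges strongly and that the limit is localized C-stationary. We may assume that $r^3/\gamma$ converges.

Since $r/\gamma\to0$, Lemma 3.7 gives
$$\|q\|_V\le C,\qquad r\alpha\to0,\qquad \|ry^-\|^2\le Cr/\gamma\to0,\qquad r^2\|y^-\|\le C(r^3/\gamma)^{1/2}\le C .$$
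By (3.5), it follows that
$$\|ry^-\|_V\le C,\qquad r(\xi,y^-)\to0. \tag{3.8}$$
Lemma 3.6 shows that $p-q=\kappa\xi\to0$ in $L^2(\Omega)$. Therefore $\tilde p\in V$, $q\rightharpoonup\tilde p$ in $V$, and $u\to\tilde u$ in $L^2(\Omega)$. Next,
$$(\xi,|q|)=r(\xi,|y|)=r\alpha+2r(\xi,y^-)\to0 .$$
Here $\xi\to\tilde\xi$ strongly in $H^{-1}(\Omega)$ and $|q|\rightharpoonup|\tilde p|$ in $V$. Hence $(\tilde\xi,|\tilde p|)=0$, that is, $\tilde p\tilde\xi=0$ a.e. The same display shows that Lemma 3.9 applies.

It remains to prove the sign condition. Fix $\varphi\in C^\infty(\bar\Omega)$, strictly positive on $\bar\Omega$, and test (3.1b) with $\varphi q$:
$$a(\varphi q,q)+a(\varphi q,\kappa\xi)=(h,\varphi q)+(\lambda-r\xi,\varphi q). \tag{3.9}$$
Clearly $(h,\varphi q)\to(\tilde h,\varphi\tilde p)$. We treat the other three terms in turn.

*The term $a(\varphi q,q)$.* Its part $\int\varphi\sum a_{ij}\partial_jq\,\partial_iq$ is weakly lower semicontinuous. All other parts converge, because $q$ converges weakly in $V$ and strongly in $L^2(\Omega)$. Thus
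$$\liminf a(\varphi q,q)\ge a(\varphi\tilde p,\tilde p). \tag{3.10}$$

*The term $a(\varphi q,\kappa\xi)$.* For $w\in V$,
$$a(\varphi q,w)-a(q,\varphi w)=\int_\Omega\Big(\sum_{i,j}a_{ij}\big(q\,\partial_j\varphi\,\partial_iw-w\,\partial_jq\,\partial_i\varphi\big)+qw\sum_ib_i\partial_i\varphi\Big)dx .$$
Integrate by parts in the summands containing $\partial_iw$. Since the $a_{ij}$ are Lipschitz, the modulus of the right side is at most $C\|q\|_V\|w\|$. With $w=\kappa\xi$ and (3.4), this gives
$$a(\varphi q,\kappa\xi)=r\kappa\,(g+\xi,\varphi\xi)+o(1).$$
As $r\kappa$ is bounded, Lemma 3.10 with $\omega=\xi$ yields
$$\liminf a(\varphi q,\kappa\xi)\ge0. \tag{3.11}$$

*The term $(\lambda-r\xi,\varphi q)$.* From $\lambda q\le r\lambda y$, $\xi q=r\xi y$ and (3.2), we get
$$(\lambda-r\xi,\varphi q)\le o(1)-r\gamma(y^-,\varphi y^-)+r^2(\xi,\varphi y^-).$$
Testing (3.1a) with $r^2\varphi y^-$, and using ellipticity and (3.8), gives
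$$r^2(g+\xi,\varphi y^-)=-a(ry^-,\varphi ry^-)\le C\|ry^-\|_V\|ry^-\|\to0 .$$
Consequently,
$$(\lambda-r\xi,\varphi q)\le o(1)-R,\qquad R=(r^2g+r\gamma y^-,\varphi y^-).$$
We claim that $\liminf R\ge0$. Completing the square shows $R\ge-\frac{r^3}{4\gamma}(g,\varphi g)$, which settles the case $r^3/\gamma\to0$. Otherwise $r\to\infty$, and we put $\omega=\gamma y^-/r$. By (3.1b) and (3.2),
$$\omega-\xi=r^{-1}\big(\mathcal A^*p-h+\gamma y^--\lambda\big)\to0$$
in distributions, because $p$, $h$ and $\gamma y^--\lambda$ are bounded in $L^2(\Omega)$. Since $R=\frac{r^3}\gamma(g+\omega,\varphi\omega)$, Lemma 3.10 proves the claim. Thus
$$\limsup(\lambda-r\xi,\varphi q)\le0. \tag{3.12}$$

Inserting (3.10)–(3.12) into (3.9), we obtain
$$\langle\tilde\lambda,\varphi\tilde p\rangle=a(\varphi\tilde p,\tilde p)-(\tilde h,\varphi\tilde p)\le0 .$$
Every $0\le\varphi\in W^{1,\infty}(\Omega)$ is a uniform limit of smooth, strictly positive functions $\varphi_j$ with uniformly bounded gradients. Then $\varphi_j\tilde p\rightharpoonup\varphi\tilde p$ in $V$, so the inequality extends to $\varphi$.

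**Case B: $r(\kappa+\gamma^{-1/3})\to\infty$.** We show that $u$ converges strongly, that $\tilde\xi=0$, and that the limit is almost C-stationary.

By Lemma 3.7, no further subsequence satisfies (S). Hence $\alpha=o(\kappa^2+\gamma^{-2/3})$, and (W) gives $\kappa^3\gamma\le C$. It follows that $r^3/\gamma\to\infty$.

By Lemma 3.8, $p\rightharpoonup\tilde p$ in $V$, so $u\to\tilde u$ in $L^2(\Omega)$. That lemma also gives
$$\kappa L\le C(\gamma/r^3)^{1/6}\to0,\qquad L/r\le C(\gamma/r^3)^{1/2}\to0 .$$
The first limit and (3.6) imply $\langle\tilde\lambda,\tilde p\rangle\le0$. The second limit and (3.2) imply
$$\xi=r^{-1}(h+\lambda-\mathcal A^*p)\to0\quad\text{in }H^{-1}(\Omega).$$
Thus $\tilde\xi=0$, and in particular $\tilde p\tilde\xi=0$.

Finally, let $v=\min(y^+,p^+/r)$. Since $y\to\tilde y\ge0$ and $p/r\to0$ in $V$, we have $v\to0$ in $V$. Also $v=y^+$ on $\{\xi>0\}$. Testing (3.1b) with $v$ gives
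$$0\le r(\xi,y^+)=(h,v)-a(v,p)+(\lambda,v)\le C\|v\|_V+\ell/\gamma\to0 .$$
So Lemma 3.9 applies, and the limit is almost C-stationary.

The two cases prove (i). Case B cannot occur under (S) or when $\tilde\xi\ne0$, which proves (ii). Part (iii) follows from Lemma 3.8 and (3.1b). □

## 4. Sharpness of the parameter rules

**Theorem 4.1.** *Let $n=3$, $\mathcal A=-\Delta$ and $\bar\lambda=0$. Let $\Omega$, $\nu$ and the parameter sequences be given.*

(i) *If* (W) *fails, there are $f,y_d\in L^2(\Omega)$ and an approximately stationary sequence with a feasible accumulation point at which $\tilde u\in V$ and $\langle\tilde\lambda,\tilde p\rangle>0$. This point is neither almost nor $\varepsilon$-almost C-stationary.*

(ii) *If* (S) *fails, there are $f,y_d\in L^2(\Omega)$ and an approximately stationary sequence with a feasible accumulation point that is not localized C-stationary.*

*In both cases $\|\xi_k\|\to0$ along the subsequence concerned.*

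In this setting, therefore, (W) holds if and only if all accumulation points are almost C-stationary, for all data and all approximately stationary sequences. Likewise, (S) holds if and only if they are all localized C-stationary.

We prepare the proof with an auxiliary equation. Fix an open ball $B$ with $\bar B\subset\Omega$ and a closed cube $Q\subset B$. For small $\rho>0$, divide $Q$ into $\lceil\rho^{-1/3}\rceil^3$ congruent cubes with centers $x_i$. For $j=1,2,3$, let $H_j$ be the union of the balls of radius $j\rho$ about the $x_i$. For small $\rho$ and each $j$, these balls are disjoint and lie in $Q$, and
$$4\rho^2\le|H_1|\le5\rho^2,\qquad |H_3|=27|H_1|\le135\rho^2 .$$

Let $G$ be the inverse of the Dirichlet operator $-\Delta$ on $B$. There is a constant $C_0$, independent of $\rho$, such that
$$0\le G(\rho^{-2}\chi_{H_3})\le C_0. \tag{4.1}$$
Indeed, the Green function is at most $1/(4\pi|x-x'|)$, so the $i$-th ball contributes at most $C\rho/\max(\rho,|x-x_i|)$ at $x$. The side length $\epsilon$ of the small cubes is comparable to $\rho^{1/3}$. At most $C(j+1)^2$ centers satisfy $j\epsilon\le|x-x_i|<(j+1)\epsilon$. The sum of all contributions is thus at most $C+C\sum_{1\le j\le C/\epsilon}j\rho/\epsilon\le C$.

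For $j=1,2$, choose $\psi_j\in C_c^\infty(H_{j+1})$ with $0\le\psi_j\le1$, $\psi_j=1$ on $H_j$ and $|\Delta\psi_j|\le C\rho^{-2}$. Let
$$0<\tau\le6,\qquad 0<E\le\delta:=1/C_0,\qquad F>0,\qquad \Theta=1-\psi_2-\tau\psi_1 .$$
Then $\Theta^-=\tau\psi_1$. By strong monotonicity, there is a unique $P\in H_0^1(B)$ with
$$-\Delta P=\sigma:=E\rho^{-2}\psi_1-m,\qquad m:=F\rho^{-2}(P-\Theta)^+. \tag{4.2}$$
Put $M=\int_Bm\,dx$ and $I=\int_B\Theta m\,dx$.

**Lemma 4.2.** *The following statements hold, with constants independent of $\rho,\tau,E,F$.*

(a) *$0\le m\le C\min(1,F)\rho^{-2}\chi_{H_3}$, $\ M+|I|\le C_1\min(1,F)$, and $\|\nabla P\|_{L^2(B)}\le C$.*

(b) *$I\le135F$. If $\tau=6$ and $F$ is sufficiently small, then $I\le0$.*

(c) *If $\tau=1$ and $F\ge1$, then $M\ge4/(1+C_0)$.*

*Proof.* (a) By (4.1), $P\le EC_0\le1$. Since $\Theta=1$ outside $H_3$ and $\Theta\ge-6$, we get $m\le7F\rho^{-2}\chi_{H_3}$. The function $w=P-\Theta$ equals $-1$ on $\partial B$ and satisfies
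$$-\Delta w+F\rho^{-2}w^+=E\rho^{-2}\psi_1+\Delta\Theta\le C\rho^{-2}.$$
Testing with $(w-C/F)^+$ shows that $Fw^+\le C$. This proves the bound on $m$, and hence those on $M$ and $I$. By (4.1),
$$P\ge-Gm\ge-C\min(1,F). \tag{4.3}$$
Therefore $\int_B|\nabla P|^2\le\|P\|_{L^\infty(B)}\|\sigma\|_{L^1(B)}\le C$.

(b) Since $P\le1$ and $\Theta\le1$, we have $\Theta m\le F\rho^{-2}\chi_{H_3}$. This gives the first claim. If $\tau=6$ and $F$ is small, then $P\ge-1$ by (4.3), so $\Theta m\le-30F\rho^{-2}$ on $H_1$. Hence $I\le F\rho^{-2}(27-30)|H_1|\le0$.

(c) On $H_1$ we have $m\ge\rho^{-2}(P+1)$. By (4.3), the symmetry of $G$ and (4.1),
$$M\ge4-\rho^{-2}\int_{H_1}Gm\,dx\ge4-C_0M. \qquad\square$$

*Proof of Theorem 4.1.* It suffices to construct the sequence on a subsequence of indices. At the other indices we take global solutions of (2.2), with their multipliers, for the limiting data. We again drop the index $k$.

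**Step 1: the construction.** Suppose that $r,\rho>0$ and $\tau\in(0,6]$ have been chosen for each $k$, and set
$$E=\gamma\tau\rho^2/r,\qquad F=r\rho^2/\kappa,\qquad \beta=r^2\alpha-I .$$
Assume that
$$\rho\to0,\qquad r\rho\to\infty,\qquad E\le\delta,\qquad 0\le\beta\le C,\qquad \liminf\Big|\int_B\sigma\,dx\Big|>0. \tag{4.4}$$
Fix $0\le\zeta\in C_c^\infty(B)$ with $\zeta=1$ near $Q$, and $0\le\phi\in C_c^\infty(\Omega\setminus\bar B)$ with $\|\phi\|=1$. Extending functions by zero, define
$$y=\frac{\zeta\Theta+\phi}r,\qquad \xi=\frac{m+\beta\phi}r,\qquad p=\zeta P+\Big(1+\frac{\kappa\beta}r\Big)\phi,\qquad u=\frac p\nu .$$
Since $(P-\Theta)^+$ is supported in $Q$, direct substitution gives
$$(p-ry)^+=\kappa\xi,\qquad (y,\xi)=r^{-2}(I+\beta)=\alpha,\qquad \gamma y^--r\xi=\sigma-\beta\phi .$$
Thus (3.1) holds with the data
$$f_k=-\Delta y-u-\xi,\qquad d_k=y-2\nabla\zeta\cdot\nabla P-P\Delta\zeta-\Big(1+\frac{\kappa\beta}r\Big)\Delta\phi+\beta\phi .$$

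By Lemma 4.2(a) and the bound on $|H_3|$,
$$\|\Delta y\|+\|\xi\|\le C/(r\rho)\to0 .$$
Pass to a subsequence such that $\beta\to\tilde\beta$ and $P\rightharpoonup\tilde P$ in $H_0^1(B)$. The functions $P$ are harmonic in $B\setminus Q$, so they converge in $C^1$ on $\operatorname{supp}\nabla\zeta$. Hence $f_k$ and $d_k$ converge in $L^2(\Omega)$. We take their limits as $f$ and $y_d$.

The limit point has $\tilde y=0$, $\tilde\xi=0$ and $\tilde p=\zeta\tilde P+\phi$. By (3.1b), $\sigma-\beta\phi\rightharpoonup\tilde\lambda$ in $H^{-1}(\Omega)$. The function $\sigma$ is supported in $Q$, and $\int_B\sigma\tilde P=\int_B\nabla P\cdot\nabla\tilde P$. Therefore
$$\langle\tilde\lambda,\zeta\tilde p\rangle=\int_B|\nabla\tilde P|^2dx,\qquad \langle\tilde\lambda,\tilde p\rangle=\int_B|\nabla\tilde P|^2dx-\tilde\beta .$$
Moreover, $\int_B\sigma=\int_B\nabla P\cdot\nabla\zeta$, so the last condition in (4.4) forces $\tilde P\ne0$. The limit is thus not localized C-stationary. If $\tilde\beta=0$, then also $\langle\tilde\lambda,\tilde p\rangle>0$.

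**Step 2: proof of (i).** Pass to a subsequence with $\kappa^2/(\alpha+\gamma^{-2/3})\to\infty$. Put
$$s=\max\Big(\frac\delta{6\gamma},\frac{\alpha\kappa}{135}\Big),\qquad \eta=\frac s{\kappa^3}\to0,$$
and choose
$$r=\kappa^{-1}\eta^{-2/5},\qquad \rho^2=rs,\qquad \tau=\frac\delta{\gamma s}\le6 .$$
Then
$$\rho^2=\kappa^2\eta^{3/5}\to0,\qquad (r\rho)^2=\eta^{-1/5}\to\infty,\qquad E=\delta,\qquad F=\frac{r^2s}\kappa=\eta^{1/5}\to0 .$$

We check that $\beta\ge0$ for large $k$, using Lemma 4.2(b). If $s=\delta/(6\gamma)$, then $\tau=6$ and $I\le0$. If $s=\alpha\kappa/135$, then $I\le135F=r^2\alpha$.

In both cases $r^2\alpha\le135F$, so $\beta\le(135+C_1)F\to0$. Finally, $\int_B\sigma\ge4\delta-C_1F$. Thus (4.4) holds with $\tilde\beta=0$, and Step 1 gives $\langle\tilde\lambda,\tilde p\rangle>0$. The multipliers are determined by $(\tilde y,\tilde u)$, and both notions named in (i) require $\langle\tilde\lambda,\tilde p\rangle\le0$.

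**Step 3: proof of (ii).** By (i), we may assume (W). Pass to a subsequence with $(\kappa^2+\gamma^{-2/3})/\alpha\to\infty$. Then (W) implies $\kappa\le C\gamma^{-1/3}$ and $\alpha^{3/2}\gamma\to0$. Choose
$$\tau=1,\qquad r=(C_1/\alpha)^{1/2},\qquad \rho^2=(\kappa+\gamma^{-1/3})/r .$$
Then $\rho\to0$ and $F\ge1$, and
$$(r\rho)^2\ge r\gamma^{-1/3}\to\infty,\qquad E\le C\gamma^{2/3}/r^2\to0 .$$
Lemma 4.2(a) gives $0\le\beta=C_1-I\le2C_1$. Lemma 4.2(c) gives $\int_B\sigma\le135E-4/(1+C_0)$. So (4.4) holds for large $k$, and Step 1 applies. □

## 5. Examples

The following examples use exact stationary points, with $\mathcal A=-\Delta$, $\bar\lambda=0$ and $\nu=1$. The first shows that Theorem 3.4 covers sequences excluded in [7]. The other two show that almost C-stationarity in its conclusion cannot be replaced by any stronger notion from the hierarchy in [7, Remark 4.4]. We write $\delta_0$ for the Dirac measure at the origin.

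**Example 5.1. Unbounded slack variables.** This example is in the spirit of the nonexistence example in [3]. Let $\Omega=(-1,1)$, $f=-2$ and $y_d=x^2-|x|$. Fix $\alpha$ and $\gamma$.

The strongly convex functional $J(y,u)+\frac\gamma2\|y^-\|^2$ is minimized over $L^2(\Omega)^2$ by $y^*=y_d/(1+\gamma)$ and $u^*=0$. The associated slack variable is
$$\xi^*=\frac{2(\delta_0+\gamma)}{1+\gamma}\notin L^2(\Omega),\qquad\text{with }\ \langle\xi^*,y^*\rangle<0 .$$
Mollifying $\delta_0$ gives feasible points of (2.2) whose components $(y,u)$ converge to $(y^*,0)$. Hence, as $\kappa\to0$, the optimal value of (2.2) tends to the minimum of this functional.

By strong convexity, global solutions satisfy $(y,u)\to(y^*,0)$ in $L^2(\Omega)^2$. Thus $\xi\to\xi^*$ in distributions, and $\|\xi\|\to\infty$. Taking $\alpha_k=\gamma_k^{-1/2}$ and $\kappa_k$ small enough, we obtain global solutions that satisfy (1.1) and $\|\xi_k\|\to\infty$.

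**Example 5.2. A limit that is not strongly stationary.** Let $\Omega$ be connected, and let $\phi>0$ be the first Dirichlet eigenfunction, with $\|\phi\|=1$ and eigenvalue $\Lambda$. Put $f=-\phi$ and $y_d=(1+\Lambda)\phi$. For $\vartheta\in[\frac12,2]$, let $s=\sqrt\alpha/\vartheta$ and $t=\vartheta\sqrt\alpha$, and set
$$y=s\phi,\qquad \xi=t\phi,\qquad u=p=(1+\Lambda s-t)\phi,\qquad r=\frac{1+\Lambda s-(1+\kappa)t}s .$$
For large $k$, the only condition of (3.1) left to check is (3.1b). It reduces to
$$\vartheta^2\big(1+\Lambda s-(1+\kappa)t\big)=1-(1+\Lambda^2)s+\Lambda t .$$
By the intermediate value theorem, this has a solution $\vartheta\in[\frac12,2]$ for large $k$.

The limit has $\tilde y=\tilde\xi=0$, $\tilde p=\phi$ and $\tilde\lambda=-\phi$. All variants of strong stationarity in [7] require $\tilde p\le0$ a.e. on $\{\tilde y=\tilde\xi=0\}$, so none of them holds. The example also shows that the order $\alpha^{-1/2}$ in Lemma 3.7 is attained.

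**Example 5.3. A contact set of measure zero.** The notion called C-stationarity in [7, Definition 4.1] requires $\langle\lambda,\phi\rangle=0$ for every $\phi\in V$ that vanishes a.e. outside $\Omega^+$. Conditions stated almost everywhere differ from those stated quasi-everywhere; see [6]. Here the former fails at a global minimizer.

On $\Omega=(-1,1)$, let
$$\tilde y=x^2(1-x^2),\qquad \tilde u=\tilde p=x^2-|x|,\qquad \tilde\xi=0,\qquad f=-\tilde y''-\tilde u,\qquad y_d=\tilde y-2 .$$
Then $\tilde\lambda=2\delta_0$. For every feasible point $(y,u,\xi)$ of $(\mathcal P)$,
$$J(y,u)-J(\tilde y,\tilde u)=2y(0)-(\tilde p,\xi)+\tfrac12\|y-\tilde y\|^2+\tfrac12\|u-\tilde u\|^2 .$$
Since $\tilde p\le0$, the point $(\tilde y,\tilde u,0)$ is the unique global solution of $(\mathcal P)$. Global solutions of (2.2) accumulate at global solutions of $(\mathcal P)$ by [7, Theorem 3.2], so this point is a limit of exact stationary points. But $\Omega\setminus\Omega^+=\{0\}$ is a null set, so the a.e. condition would force $\tilde\lambda=0$.
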